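# Pathwise Sampling for Diffusion Models without Dissipativity: Order 3/2 on the Line, Chaos in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfarr, Timofte and Werner analyze stochastic diffusion samplers by comparing them with the reverse-time SDE driven by the same noise. For smooth dissipative drifts, their Runge–Kutta schemes reach accuracy $\zeta$ in $\tilde O(\zeta^{-2/3})$ steps. We determine the dimensions in which this pathwise rate survives for arbitrary data, when the score is exact and the error is measured in probability. In dimension one it survives, on a dyadic time grid, for every law with finite second moment. In every dimension $d\ge2$ it fails: for one fixed law and some $c>0$, every method that reads $K$ prescribed linear functionals of the noise has error above $K^{-3/2+c}$ with probability tending to one. The reason is that the exact reverse SDE can be chaotic in the plane. For every $\varepsilon>0$ we construct a planar law whose score is $\varepsilon/\sigma^2$-Lipschitz at each noise level $\sigma\le1$ and whose reverse flow has a positive Lyapunov exponent in logarithmic time. The lower bound concerns the pathwise error, not the distance between laws.

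## 1 Introduction

A stochastic sampler for a diffusion model turns a Brownian path into a sample. If the path is kept fixed and the time grid is refined, the output should approach the solution of the reverse-time SDE. The speed of this convergence is the strong order of the sampler. Error bounds based on the strong order need either a contractive drift or a Gronwall factor that grows exponentially with the integrated Lipschitz constant of the score.

Exact scores are very special drifts, since they come from positive solutions of the heat equation. One may therefore hope that for them the Gronwall factor is an artifact of the proof. We show that, as far as the order in probability is concerned, this is true in dimension one and in no other dimension.

### 1.1 Background

Let $X$ have the data law $\mathcal P_0$ on $\mathbb R^d$, and let $B$ be an independent Brownian motion. The variance exploding forward process is $x_u=X+B_u$. We write $p_u$ for its density and $s(u,x)=\nabla\log p_u(x)$ for the score. The reverse-time SDE is
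$$
dy_t=s(T-t,y_t)\,dt+dW_t,\qquad y_0\sim p_T, \tag{1.1}
$$
and $y_T$ has law $\mathcal P_0$.

Pfarr, Timofte and Werner [PTW] bound the $L^2$ distance between a scheme of strong order $\gamma$ and the SDE it discretizes. Their constant is exponential in the time horizon in general, and polynomial for dissipative drifts [PTW, Theorems 2.1 and 2.2]. In the dissipative case they obtain the iteration complexity $\tilde O(\zeta^{-1/\gamma})$, with $\gamma=3/2$ for Rößler's SRA schemes [Rö]. For an exact score, dissipativity requires strong log-concavity.

They also observe no growth of the error with the horizon in a non-dissipative example, and they suggest early stopping for singular data. Their general theorem, however, yields no polynomial complexity [PTW, Remark 2.3, Section 2.1 and Table 2]. This leaves open how far the exponent $2/3$ extends.

### 1.2 Related Works

**Stability of the reverse dynamics.** For data in a ball of radius $R$, Beyler and Bach [BB] use the bound $\nabla^2\log p_u\preceq(R^2/u^2-1/u)I$ and note that it is attained pointwise. Integrating it gives a factor exponential in the inverse stopping level. Weak log-concavity gives better constants [GO, Ko]. Mikulincer and Shenfeld [MS] bound the derivative of the map from noise to sample for log-concave laws and, with an exponential constant, for Gaussian mixtures. These upper bounds do not decide whether typical trajectories separate.

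**Guarantees in law.** Girsanov arguments give polynomial bounds for the law of the output under a moment assumption [BDDD]. Xun and Price [XP] prove a lower bound in law that grows with the dimension and uses inexact scores. Neither result compares the output with $y_T$ for the same noise.

**Lower bounds for strong approximation.** Strong convergence can be arbitrarily slow for general smooth SDEs [JMY], and Weierstraß-type drifts lower the order for scalar additive noise [EMY]. These constructions choose the drift freely. We may choose only $\mathcal P_0$, and the heat equation then determines the drift at all times.

**Lyapunov exponents.** Noisy gradient dynamics tend to synchronize in low dimension. Several classes have a negative top exponent [FGS], and isotropic Brownian flows of gradient type have a positive one only for $d\ge5$ [LJ, BH]. Our example is anisotropic at every scale. We know of no earlier example of chaos for an exact-score reverse SDE in a fixed dimension.

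### 1.3 Our Contribution

We prove three results for the exact score.

1. On the line, Euler–Maruyama and the explicit SRA schemes keep their strong orders, in truncated $L^1$ and up to logarithms, for every law with finite second moment (Theorem 2.1).
2. In the plane, a perturbation of size $\delta$ can grow to $\delta^{1-c}$ with high probability, from every starting point and in every direction. An arbitrarily small violation of log-concavity at each scale suffices (Theorem 2.2).
3. For $d\ge2$, no choice of tableau, grid, stopping level or further Gaussian integrals restores order $3/2$ for all data (Theorem 2.3).

The main new step is Lemma 3.4. A pattern of parallel stripes turns a perturbation by a random angle, and part of this angle can be predicted from the final sample. The data law can therefore align its finer stripes with the perturbation, and each alignment gives a net gain in length.

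The surrounding tools are classical. They are Riesz products, homogenization over infinitely many scales as in [Ow], the corrector of a layered medium, and the coupling of noise technique of [MY].

### 1.4 Notation and Problem Setup

We write $k_u$ for the density of $\mathcal N(0,uI)$, and we index solutions by their noise level, $Y_u:=y_{T-u}$. From any point $y$ at level $u$, the SDE in (1.1) has a unique strong solution. Its transition density to a level $u'\in(0,u)$ is the Doob transform
$$
k_{u-u'}(y'-y)\,\frac{p_{u'}(y')}{p_u(y)}. \tag{1.2}
$$

For $dy=\mu(t,y)dt+dW$, an explicit SRA step of length $h$ reads
$$
\bar y_{k+1}=\bar y_k+h\sum_i\alpha_i\mu(t_k+c_ih,H_i)+\Delta W_k,\qquad
H_i=\bar y_k+h\sum_{j<i}A_{ij}\mu(t_k+c_jh,H_j)+b_i\frac{\Delta Z_k}{h}.
$$
Here $\Delta Z_k=\int_{t_k}^{t_k+h}(W_t-W_{t_k})dt$, $b_1=0$ and $c_i=\sum_jA_{ij}\in[0,1]$. The order conditions are
$$
\sum\alpha_i=1,\qquad \sum\alpha_ic_i=\tfrac12,\qquad \sum\alpha_ib_i=1,\qquad \sum\alpha_ib_i^2=\tfrac32 .
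$$
A *scheme of order $\gamma$* means Euler–Maruyama ($\gamma=1$) or such a method ($\gamma=3/2$). We use the following standard result; see [Rö] and [PTW, Theorems 3.1, 3.4 and Lemma B.11].

**Fact 1.1.** Let $\mu$ be smooth on $[0,1]\times\mathbb R$, with $\mu$ and all its derivatives bounded. With $n$ equal steps, a scheme of order $\gamma$ has $L^2$ error at most $Cn^{-\gamma}$ at time $1$. The constant depends only on the scheme and on finitely many of these bounds.

Our lower bound applies to a much larger class.

**Definition 1.2.** A *$K$-functional method* fixes $h_1,\dots,h_K\in L^2([0,T];\mathbb R^d)$. It returns a measurable function $\hat y$ of $y_0$, of the integrals $\int_0^T\langle h_l,dW\rangle$, and of independent randomness.

The method may know $\mathcal P_0$ and evaluate the score as often as it likes. An SRA scheme with $K$ steps on any deterministic grid, stopped early or not, is a $2dK$-functional method.

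## 2 Assumptions and Main Result

### 2.1 Assumptions and Merit Discussion

**Assumption 1** (data). The second moment $m_2:=\mathbb E|X|^2$ is finite.

**Assumption 2** (score and start). The score is exact, and the method and the SDE share the initial value $y_0\sim p_T$.

*On Assumption 1.* Atoms, gaps and fractal supports are allowed. We assume no Lipschitz bound and no dissipativity.

*On Assumption 2.* This isolates the discretization error. The total variation distance between $p_T$ and $\mathcal N(0,TI)$ is at most $\frac12\sqrt{m_2/T}$. Hence Theorem 2.1 also holds for the Gaussian start, and so does Theorem 2.3 when $T\to\infty$.

### 2.2 Main Result

For $n\ge2$, put $\ell=\lceil3\log_2n\rceil$. The *dyadic grid* starts at level $T=2^\ell$, stops at level $2^{-\ell}$, and divides each interval $[2^{j-1},2^j]$ in between into $\ell n$ equal steps. It has $K=2\ell^2n$ steps and does not depend on the data.

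**Theorem 2.1** (The line). *Let $d=1$ and impose Assumptions 1 and 2. On the dyadic grid, every scheme of order $\gamma$ satisfies*
$$
\mathbb E\min\{1,|y_T-\bar y_K|\}\le C\,K^{-\gamma}(\log K)^{2+2\gamma},
$$
*where $C$ depends only on the scheme and on $m_2$.*

**Theorem 2.2** (Chaos in the plane). *For every $\varepsilon\in(0,1]$ there are a law $\mathcal P_0$ on $\mathbb R^2$ with an exponential moment and constants $c,\delta_0>0$ such that the exact reverse SDE has the following properties.*

*(a) For all $x\in\mathbb R^2$, $0<u\le1$ and $m\ge1$,*
$$
\|\nabla^2\log p_u(x)\|\le\varepsilon/u,\qquad \|D^m\log p_u(x)\|\le C_mu^{-m/2}.
$$

*(b) Start at any point at a level $u_*\in[\frac12,1]$, and let $J_u$ be the derivative of $Y_u$ with respect to that point. For every $v\ne0$, almost surely,*
$$
\liminf_{u\downarrow0}\frac{\log|J_uv|}{\log(1/u)}\ge c .
$$

*(c) Let $0<\delta\le\delta_0$. Start two solutions $Y,Y'$ with the same noise at a level $u_*\in[\frac12,1]$, from any two points at distance at least $\delta$. Then*
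$$
\mathbb P\big(|Y_0-Y_0'|\ge\delta^{1-c}\big)\ge1-\delta^c .
$$

**Theorem 2.3** (Loss of order). *For every $d\ge2$ there are a law on $\mathbb R^d$ with an exponential moment and a constant $c>0$ such that, under Assumption 2,*
$$
\lim_{K\to\infty}\ \sup\ \mathbb P\big(|y_T-\hat y|\le K^{-3/2+c}\big)=0 .
$$
*The supremum runs over all $T\ge1$ and all $K$-functional methods.*

Theorem 2.1, Markov's inequality and Theorem 2.3 give the threshold.

**Corollary 2.4** (Iteration complexity). *Under Assumption 2, the following statement holds if and only if $d=1$. For every law on $\mathbb R^d$ with finite second moment, some method with $T\ge1$ and $\tilde O(\zeta^{-2/3})$ functionals achieves $|y_T-\hat y|\le\zeta$ with probability at least $0.9$, as $\zeta\to0$.*

| Result | Dimension | Setting | Error | Steps |
|---|---|---|---|---|
| [PTW, Cor. 2.5] | any | smooth, dissipative | $\mathcal W_2$, via pathwise $L^2$ | $\tilde O(\zeta^{-2/3})$ |
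| Theorem 2.1 | $1$ | exact score, $m_2<\infty$ | pathwise, truncated $L^1$ | $\tilde O(\zeta^{-2/3})$ |
| Theorem 2.3 | $\ge2$ | exact score, one fixed law | pathwise, in probability | $\ge\zeta^{-2/3-c'}$ |

**Remark 2.5** (On dissipativity). If $\nabla^2\log p_u\preceq0$, the reverse flow never increases distances. Theorem 2.2 shows that $0$ cannot be replaced by $\varepsilon I/u$ without losing a power of $\delta$. In the time variable $t=\log(1/u)$, the drift of our example is $\varepsilon$-Lipschitz for all $t\ge0$, and infinitesimal perturbations grow exponentially almost surely. Exponential growth is thus typical behavior here, and is not caused by rare trajectories.

**Remark 2.6** (Scope). The constant $c$ is not explicit, and Gronwall's inequality forces $c\le\varepsilon$ in Theorem 2.2(b). Theorem 2.3 does not cover adaptively chosen grids or non-Gaussian iterated integrals. It limits error analyses that couple the sampler and the SDE through the same noise, as [PTW] do, but it gives no lower bound on the distance between their laws. Theorem 2.1 does not assert order $\gamma$ in $L^2$.

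## 3 The Planar Construction

Fix $\varepsilon\in(0,1]$. For a positive function or measure $q$ on $\mathbb R^2$, put
$$
q_u=k_u*q,\qquad H_q(u,x)=\nabla^2\log q_u(x),\qquad Q_mq(u,x)=\frac{u^{m/2}D^mq_u(x)}{q_u(x)} .
$$
The quantities $Q_m$ are invariant under Brownian rescaling. Moreover, $u^{m/2}D^m\log q_u$ is a polynomial in $Q_1,\dots,Q_m$. In particular, $uH_q=Q_2-Q_1\otimes Q_1$.

**Definition 3.1.** A *pattern* is a smooth, positive, $\mathbb Z^2$-periodic function $\varphi$ with mean one and
$$
\mathcal N(\varphi):=\sup_{u,x}\max_{m=1,2}\|Q_m\varphi(u,x)\|<\varepsilon/2 .
$$
For a continuous path $\omega$, let $\mathcal J(\varphi;\omega)$ be the value at $u=0$ of the solution of
$$
-\partial_uJ=H_\varphi(u,\omega_u)J,\qquad J(\infty)=I .
$$
Let $X$ have density $\varphi$ on the torus $\mathbb T^2$, and let $B$ be an independent Brownian motion. The *Jacobian* and the *gain* of $\varphi$ are
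$$
J_\varphi=\mathcal J(\varphi;X+B),\qquad G_\varphi(v)=\mathbb E\log|J_\varphi v| .
$$

Thus $J_\varphi$ is the derivative of the reverse flow for the periodic data $\varphi$, and $X$ is the sample that the flow produces. The function $H_\varphi$ and its spatial derivative are $O(e^{-u})$. Hence $\mathcal J^{\pm1}$ are bounded and continuous in $\omega$ for locally uniform convergence. The gain is continuous on $\mathbb R^2\setminus\{0\}$, and $G_\varphi(tv)=\log|t|+G_\varphi(v)$.

The first lemma says that the score sees only one scale at a time. All proofs for this section are in Appendix B.

**Lemma 3.2** (One scale at a time). *Let $L\ge1$, $\Lambda\ge\Lambda_0(L)$, $x\in\mathbb R^2$ and $u\in[\Lambda^{-1},\Lambda]$. Let $q$ be a constant multiple of $a(y)\psi(y)\nu(dy)$, where*

1. *$|\log a(y)|\le L|y-x|/\Lambda$ for all $y$;*
2. *$\psi$ is $L$-Lipschitz with values in $[1/L,L]$;*
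3. *the positive measure $\nu$ gives each half-open cell of the grid $\Lambda^{-1}\mathbb Z^2$ a mass within $L\Lambda^{-3}$ of $\Lambda^{-2}$.*

*Then $\|Q_mq(u,x)-Q_m\psi(u,x)\|\le C(L,m)\Lambda^{-1/2}$ for every $m\ge1$.*

This allows us to place a fine pattern inside a coarse one, with an orientation that depends on the position.

**Lemma 3.3** (Nesting). *Let $\varphi,\psi$ be patterns, let $R:\mathbb T^2\to SO(2)$ be continuous, and let $\eta>0$. There is a pattern $\chi$ such that*
$$
\big|G_\chi(v)-\mathbb E\,G_\psi\big(R(X)J_\varphi v\big)\big|\le\eta\qquad\text{for all }v\neq0,
$$
*where $(X,J_\varphi)$ is the pair in Definition 3.1.*

Our only building block is the stripe $\varphi^\circ(x)=1+\kappa\cos(2\pi x_1)$. We fix $\kappa>0$ small enough that it is a pattern.

**Lemma 3.4** (Stripes). *We have $J_{\varphi^\circ}=\operatorname{diag}(\rho,1)$, with $\log\rho$ bounded and*
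$$
\mathbb E[\rho\mid X]=1/\varphi^\circ(X),\qquad \mathbb E\log\rho<0 .
$$
*Let $v_\alpha$ and $w_\alpha(x)$ be the unit vectors along $(\alpha,1)$ and $(\alpha/\varphi^\circ(x),1)$. As $\alpha\to0$,*
$$
\mathbb E\log\big\langle w_\alpha(X),J_{\varphi^\circ}v_\alpha\big\rangle=\frac{\alpha^2}{2}\Big(\frac1{\sqrt{1-\kappa^2}}-1\Big)+O(\alpha^4). \tag{3.1}
$$

Since $\mathbb E\log\rho<0$, many nested parallel stripes act almost as the orthogonal projection onto their common direction. By (3.1), one slightly tilted stripe followed by the projection onto $w_\alpha(X)$ increases the expected logarithmic length. After the projection, the direction of the perturbation is a known function of the position, so the step can be repeated.

**Proposition 3.5** (An expanding pattern). *There is a pattern $\varphi$ with $G_\varphi(v)\ge4$ for every unit vector $v$.*

Fix this $\varphi$ and a large integer $\Lambda$. Let $\nu$ be a weak limit point, as $n\to\infty$, of the probability measures on $\mathbb T^2$ proportional to $\prod_{j=0}^n\varphi(\Lambda^jx)\,dx$. Extend $\nu$ periodically. The law in Theorem 2.2 is
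$$
\mathcal P_0(dx)\ \propto\ e^{-|x|/\Lambda}\,\nu(dx). \tag{3.2}
$$

## Appendix A. Proof of Theorem 2.1

### A.1 Proof Idea

On the line, two solutions with the same noise cannot cross. Their expected final distance is therefore the difference of their expected endpoints, and no Gronwall factor appears. We apply Fact 1.1 on short blocks and use this identity to carry each block error to the end. Two positive martingales keep the scheme in the region where the score is regular.

Throughout, $C$ depends only on the scheme and on $m_2$. We may assume that $n$ is large.

### A.2 Local Regularity

Let $\mathbb E_{u,y}$ denote expectation over $X$ given $x_u=y$, and put
$$
\Psi(u,y)=-\log\big(\sqrt{2\pi u}\,p_u(y)\big)\ge0,\qquad m(u,y)=\mathbb E_{u,y}X,\qquad M(u,y)=\mathbb E_{u,y}(1+X^2).
$$
Bayes' formula gives $\mathbb E_{u,y}\exp\big((y-X)^2/2u\big)=e^\Psi$. Consequently,
$$
\mathbb E_{u,y}(y-X)^2\le2u\Psi,\qquad \frac{|\partial_y^jp_u(y)|}{p_u(y)}\le C_j\Big(\frac{1+\Psi}{u}\Big)^{j/2}. \tag{A.1}
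$$
The first bound implies $|\partial_y\Psi|=|s|\le\sqrt{2\Psi/u}$ and $|\partial_u\Psi|\le\Psi/u$.

Divide the grid into $N=2\ell^2$ blocks of $n$ equal steps. Block $i$ runs from level $u_i$ to level $u_{i+1}=u_i-r_i^2$, and within it $\ell r_i^2\le u\le2\ell r_i^2$.

Suppose that $\Psi(u_i,z)\le5\ell$. The two derivative bounds give $\Psi\le C\ell$ on the rectangle
$$
u\in[u_{i+1},u_i],\qquad |y-z|\le\ell r_i .
$$
On this rectangle,
$$
|\partial_y\Psi|+|\partial_y\log M|\le C/r_i,\qquad 0\le r_i\,\partial_ym\le C\sqrt M. \tag{A.2}
$$
For the bound on $\log M$, let $\tilde\Psi$ be the function $\Psi$ of the law $(1+x^2)\mathcal P_0(dx)/(1+m_2)$. Then
$$
\log M=\Psi-\tilde\Psi+\log(1+m_2).
$$
Since $M\ge1$, we have $\tilde\Psi\le C\ell$, so $|\partial_y\tilde\Psi|\le C/r_i$. For the bound on $m$, use
$$
u\,\partial_ym=\operatorname{Var}_{u,y}X\le\min\{2u\Psi,M\}\le\sqrt{2u\Psi M}.
$$

Let $z_i$ be the value of the scheme at level $u_i$. Let $\tilde z_{i+1}$ be the value at level $u_{i+1}$ of the exact solution started from $(u_i,z_i)$. Put
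$$
e_i=|z_{i+1}-\tilde z_{i+1}|/r_i .
$$
Let $A_i$ be the event that $W$ stays within $2\sqrt\ell\,r_i$ of its starting value during block $i$. Then $\mathbb P(A_i^c)\le2e^{-2\ell}$.

Assume $\Psi(u_i,z_i)\le5\ell$. By (A.1) and the heat equation, the rescaled drift
$$
(t,x)\mapsto r_i\,s(u_i-r_i^2t,\ z_i+r_ix)
$$
and each of its derivatives are bounded on $[0,1]\times[-\ell,\ell]$, by constants depending only on the order of the derivative. Multiply it by a smooth cutoff supported in $[-\ell,\ell]$ and equal to one on $[-\ell+1,\ell-1]$.

On $A_i$, the solution, the iterates and the stages of the cut-off problem stay within $C\sqrt\ell\le\ell-1$ of the origin. They therefore coincide with those of the original problem. The schemes commute with the rescaling, so Fact 1.1 gives
$$
\mathbb E\big[e_i^2\,;\ A_i,\ \Psi(u_i,z_i)\le5\ell\big]\le Cn^{-2\gamma}. \tag{A.3}
$$

### A.3 The Good Event

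By (1.2), the sequences
$$
U_i=\prod_{j<i}\frac{p_{u_j}(z_j)}{p_{u_{j+1}}(\tilde z_{j+1})},\qquad
V_i=M(u_0,z_0)\prod_{j<i}\frac{M(u_{j+1},\tilde z_{j+1})}{M(u_j,z_j)}
$$
are positive martingales, with means $1$ and $1+m_2$. Define
$$
E_0=\{\Psi(T,y_0)\le2\ell\},\qquad E_{i+1}=E_i\cap A_i\cap\{U_{i+1}\le e^\ell\}\cap\Big\{\sum_{j\le i}e_j\le1\Big\}.
$$

We claim that $\Psi(u_i,z_i)\le5\ell$ on $E_i$. Suppose this holds up to index $i$. On $E_{i+1}$, for each $j\le i$, both $z_{j+1}$ and $\tilde z_{j+1}$ lie in the rectangle where (A.2) holds. Telescoping gives
$$
\Psi(u_{i+1},z_{i+1})\le\Psi(T,y_0)+\log U_{i+1}+\tfrac12\log\frac{T}{u_{i+1}}+C\sum_{j\le i}e_j\le4\ell+C\le5\ell,
$$
which proves the claim. In the same way, on $E_{i+1}$,
$$
M(u_{i+1},y)\le CV_{i+1}\quad\text{for all }y\text{ between }z_{i+1}\text{ and }\tilde z_{i+1}. \tag{A.4}
$$

Jensen's inequality gives $\Psi(T,y)\le(y^2+m_2)/T$. Write $y_0=X+\sqrt TZ$ with $Z$ standard normal. From $\mathbb P(|X|>\sqrt T)\le m_2/T$ and the Gaussian tail bound we obtain $\mathbb P(E_0^c)\le Cn^{-3}$. The maximal inequality for $U$, Markov's inequality and (A.3) now yield
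$$
\mathbb P(E_N^c)\le Cn^{-3}+2Ne^{-2\ell}+e^{-\ell}+CNn^{-\gamma}\le C\ell^2n^{-\gamma}. \tag{A.5}
$$

### A.4 Propagation of the Block Errors

Run the exact solution from $(u_i,z_i)$ down to level $u_N$, and let $\xi_i$ be the value of $m(u_N,\cdot)$ at its endpoint. The flow preserves order, $m$ is nondecreasing in $y$, and $m$ is a martingale along solutions by (1.2). Hence, given the past up to level $u_{i+1}$, the difference $\xi_{i+1}-\xi_i$ has a fixed sign, and its absolute value has conditional mean
$$
|m(u_{i+1},z_{i+1})-m(u_{i+1},\tilde z_{i+1})| .
$$
By (A.2)–(A.4) and the Cauchy–Schwarz inequality,
$$
\mathbb E\big[|\xi_{i+1}-\xi_i|\,;E_{i+1}\big]\le C\,\mathbb E\big[\sqrt{V_{i+1}}\,e_i\,;E_{i+1}\big]\le Cn^{-\gamma}.
$$

It remains to treat the two ends. First, $\xi_0=\mathbb E[Y_0\mid Y_{u_N}]$, so $\mathbb E|y_T-\xi_0|^2\le u_N\le n^{-3}$. Second, on $E_N$ we have $|\xi_N-\bar y_K|\le\sqrt{10\ell u_N}$ by (A.1). Summing over the blocks and using (A.5),
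$$
\mathbb E\min\{1,|y_T-\bar y_K|\}\le C\ell^2n^{-\gamma}.
$$
Since $K=2\ell^2n$, this proves the theorem. ∎

## Appendix B. Proofs for Section 3

We repeatedly use a consequence of Gronwall's inequality. If two matrix functions satisfy $\int\|A\|\le L$ and $\int\|A'\|\le L$, then their fundamental matrices satisfy
$$
\|J^{\pm1}\|\le e^L,\qquad \|J-J'\|\le e^{2L}\int\|A-A'\|. \tag{B.1}
$$

**Proof of Lemma 3.2.** Put $\sigma=\sqrt u$ and $z=(y-x)/\sigma$. The numerator and the denominator of $Q_mq$ are integrals against $q$ of kernels $\mathsf k(y)=h(z)k_u(y-x)$, where $h$ is a fixed polynomial. The grid cells have side $\Lambda^{-1}\le\sigma$, so $\int\sigma^{-2}e^{-|z|^2/4}\,d\nu\le C$.

By the first hypothesis, $|a-1|\le L\Lambda^{-1/2}|z|e^{L|z|}$. Replacing $a$ by $1$ therefore changes $\int\mathsf k\,a\psi\,d\nu$ by $O(\Lambda^{-1/2})$.

The gradient of $\mathsf k\psi$ is at most $C(1+\sigma^{-1})\sigma^{-2}e^{-|z|^2/4}$. Replacing $\nu$ by Lebesgue measure, cell by cell, therefore changes the integral by $O((1+\sigma^{-1})/\Lambda)=O(\Lambda^{-1/2})$.

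After both replacements the denominator is $\psi_u(x)\ge1/L$, and the claim follows. ∎

**Proof of Lemma 3.3.** *Step 1: rotated copies.* Rotations with rational entries are dense in $SO(2)$. Partition $\mathbb T^2$ into small squares, and on the $i$th square approximate $R$ by such a rotation $R_i$. Choose an integer $n_i\ge1$ for which $n_iR_i$ is an integer matrix, and put $\psi_i(y)=\psi(n_iR_iy)$. The map $n_iR_i$ preserves Lebesgue measure on the torus. By Brownian scaling, $\psi_i$ is a pattern with
$$
\mathcal N(\psi_i)=\mathcal N(\psi),\qquad G_{\psi_i}(v)=G_\psi(R_iv).
$$

Let $(\theta_i)$ be a smooth partition of unity that agrees with the indicators of the squares outside a set of small measure. Put
$$
F(x,y)=\sum_i\theta_i(x)\psi_i(y).
$$
The value of $Q_m$ for a mixture is a convex combination of its values for the components. Hence $\mathcal N(F(x,\cdot))\le\mathcal N(\psi)$.

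The Jacobians of all convex combinations of the $\psi_i$, and their inverses, have a common bound that does not depend on $(\theta_i)$. Choosing first the squares and then the exceptional set small enough, we get
$$
\big|\mathbb E\,G_{F(X,\cdot)}(J_\varphi v)-\mathbb E\,G_\psi(R(X)J_\varphi v)\big|\le\eta/2\qquad\text{for all }v\ne0. \tag{B.2}
$$

*Step 2: separating the scales.* For an integer $\Lambda\to\infty$, let $\chi$ be $\varphi(x)F(x,\Lambda x)$, normalized to have mean one. Take $m\in\{1,2\}$ and consider four ranges of $u$.

- For $u\ge\Lambda$, periodicity gives $Q_m\chi=O(e^{-u})$.
- For $\Lambda^{-1}\le u\le\Lambda$, apply Lemma 3.2 with $a=1$ and $\nu=F(y,\Lambda y)dy$. This gives $Q_m\chi=Q_m\varphi+O(\Lambda^{-1/2})$.
- For $\Lambda^{-3}\le u\le\Lambda^{-1}$, magnify space by $\Lambda$ and apply Lemma 3.2 at the point $\Lambda x$. Use Lebesgue measure, the function $F(x,\cdot)$, and
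$$
a(y)=\frac{\varphi(y/\Lambda)F(y/\Lambda,y)}{\varphi(x)F(x,y)} .
$$
This gives $Q_m\chi(u,x)=Q_m[F(x,\cdot)](\Lambda^2u,\Lambda x)+O(\Lambda^{-1/2})$.
- For $u\le\Lambda^{-3}$, the bound $\|D^m\chi\|\le C\Lambda^m\chi$ gives $Q_m\chi=O((\Lambda^2u)^{m/2})$.

Thus $\chi$ is a pattern for large $\Lambda$. Moreover,
$$
\int_0^\infty\sup_x\Big\|H_\chi(u,x)-\mathbf 1_{u>1/\Lambda}H_\varphi(u,x)-\mathbf 1_{u\le1/\Lambda}\Lambda^2H_{F(x,\cdot)}(\Lambda^2u,\Lambda x)\Big\|\,du=O(\Lambda^{-1/2}\log\Lambda).
$$

Let $X_\Lambda$ have density $\chi$, and put $B^\Lambda_u=\Lambda B_{u/\Lambda^2}$. By (B.1), the matrices $J_\chi^{\pm1}$ are bounded uniformly in $\Lambda$. The function $H_{F(x,\cdot)}(u,y)$ is Lipschitz in $x$ with constant $O(e^{-u})$, and $\sup_{u\le1/\Lambda}|B_u|\to0$. Therefore, in probability,
$$
J_\chi-\mathcal J\big(F(X_\Lambda,\cdot);\Lambda X_\Lambda+B^\Lambda\big)\,\mathcal J(\varphi;X_\Lambda+B)\longrightarrow0 .
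$$

By periodic averaging, $(X_\Lambda,\Lambda X_\Lambda)$ converges in law on $\mathbb T^2\times\mathbb T^2$ to the law with density $\varphi(x)F(x,y)$. The Gaussian pair $(B,B^\Lambda)$ is independent of $X_\Lambda$. Its cross-covariance tends to zero, so it converges in law to two independent Brownian motions.

The continuous mapping theorem now gives $G_\chi(v)\to\mathbb E\,G_{F(X,\cdot)}(J_\varphi v)$. The convergence is uniform on the unit circle, because the bounds on $J_\chi^{\pm1}$ make the functions $G_\chi$ equicontinuous there. Together with (B.2), this proves the lemma. ∎

**Proof of Lemma 3.4.** The Hessian has only one nonzero entry. Regard $\varphi^\circ_u$ as a function of one variable, and write $X,B$ for the first coordinates. Then
$$
\rho=\exp\int_0^\infty(\log\varphi_u^\circ)''(X+B_u)\,du .
$$
By the heat equation, $f(u,x)=1/\varphi^\circ_u(x)$ satisfies
$$
\partial_uf+\tfrac12f''+(\log\varphi_u^\circ)''f=0 .
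$$
Hence, for each $x$, the process
$$
f(u,x+B_u)\exp\int_0^u(\log\varphi_r^\circ)''(x+B_r)\,dr
$$
is a bounded martingale. Since $f\to1$ as $u\to\infty$, we obtain
$$
\bar\rho:=\mathbb E[\rho\mid X]=1/\varphi^\circ(X).
$$
In particular $\mathbb E\rho=1$ and $\rho$ is not constant, so $\mathbb E\log\rho<0$.

Finally,
$$
\log\langle w_\alpha(X),J_{\varphi^\circ}v_\alpha\rangle
=\log\frac{1+\alpha^2\rho\bar\rho}{\sqrt{(1+\alpha^2\bar\rho^2)(1+\alpha^2)}}
=\alpha^2\Big(\rho\bar\rho-\frac{\bar\rho^2}2-\frac12\Big)+O(\alpha^4).
$$
We have $\mathbb E\rho\bar\rho=\mathbb E\bar\rho^2=\int_0^1dx/\varphi^\circ=(1-\kappa^2)^{-1/2}$, which gives (3.1). ∎

**Proof of Proposition 3.5.** Fix $\alpha>0$ so small that the left side of (3.1) is a number $g>0$, and that the angle between $w_\alpha(X)$ and $J_{\varphi^\circ}v_\alpha$ never exceeds $\pi/4$. Put
$$
S=\sup\{G_\psi(v):\ \psi\text{ a pattern},\ |v|=1\}\ge0 .
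$$
Suppose that $S$ is finite, and let $\eta>0$. Lemma 3.3, with outer pattern $1$ and a constant rotation, provides a pattern $\psi$ with $G_\psi(0,1)\ge S-\eta$.

*Projection.* Apply Lemma 3.3 $k$ times with outer pattern $\varphi^\circ$, rotation $R=I$ and tolerance $\eta/k$. We obtain a pattern $\psi_k$ with
$$
G_{\psi_k}(v)\ge\mathbb E\,G_\psi(\rho_1\cdots\rho_kv_1,v_2)-\eta,
$$
where the $\rho_i$ are independent copies of $\rho$. Their product tends to zero almost surely. The function $t\mapsto G_\psi(t,1)$ is continuous and bounded below. Fatou's lemma, applied to $\inf_{|t|\le1}G_\psi(\rho_1\cdots\rho_kt,1)$, shows that for large $k$,
$$
G_{\psi_k}(v)\ge\log|v_2|+S-3\eta\qquad\text{whenever }v\ne0\text{ and }|v_1|\le|v_2| .
$$

*Alignment.* Let $R(x)$ be the rotation taking $w_\alpha(x)$ to $(0,1)$. The second coordinate of $R(X)J_{\varphi^\circ}v_\alpha$ is $\langle w_\alpha(X),J_{\varphi^\circ}v_\alpha\rangle$, and by the choice of $\alpha$ it dominates the first. Nesting $\psi_k$ in $\varphi^\circ$ with this rotation gives a pattern $\chi$ with
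$$
G_\chi(v_\alpha)\ge g+S-4\eta .
$$
This is a contradiction when $\eta<g/4$. Hence $S=\infty$.

*All directions.* Choose $\psi$ with $\mathbb E\log\|J_\psi\|\ge6$. Nest it in the pattern $1$, taking for $R(x)$ the rotation by $2\pi x_1$. For every unit vector $v$, the vector $R(X)v$ is uniform on the circle. The circular average of $\log|\cos\theta|$ is $-\log2$, so the circular average of $\log|Jw|$ is at least $\log\|J\|-\log2$. With tolerance $1$, the resulting pattern has gain at least $5-\log2>4$ in every direction. ∎

## Appendix C. Proof of Theorems 2.2 and 2.3

### C.1 Proof Idea

Each factor $\varphi(\Lambda^jx)$ acts during its own window of noise levels. At the start of that window, the noise is large enough to erase the position of the particle within a period. Each window therefore contributes the gain of Proposition 3.5, whatever happened earlier. For Theorem 2.3, we show that the unobserved part of the noise creates a perturbation of size about $K^{-3/2}$, which the flow then amplifies.

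### C.2 Proof of Theorem 2.2

Take $\mathcal P_0$ from (3.2). It has an exponential moment because $\nu$ is periodic. Put $u_j=\Lambda^{1-2j}$, and call $[u_{j+1},u_j]$ the $j$th window, for $j\ge0$.

*Step 1: the score in one window.* The measure $\nu/\prod_{i\le j}\varphi(\Lambda^i\cdot)$ is a weak limit of $\Lambda^{-j-1}\mathbb Z^2$-periodic measures, so it has the same periodicity. In the coordinate $y=\Lambda^jx$, the law $\mathcal P_0$ is therefore a multiple of $a(y)\varphi(y)\nu_j(dy)$. Here $\nu_j$ is $\Lambda^{-1}\mathbb Z^2$-periodic, and $\log a$ is $C/\Lambda$-Lipschitz with $C$ depending only on $\varphi$. Lemma 3.2 gives
$$
\big\|Q_m\mathcal P_0(u,x)-Q_m\varphi(\Lambda^{2j}u,\Lambda^jx)\big\|\le C_m\Lambda^{-1/2} \tag{C.1}
$$
for all $j$, all $x$, and all $u$ in the $j$th window.

For large $\Lambda$, this proves (a). It also gives a constant $L_0$, independent of $j$ and $\Lambda$, such that
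$$
\int_{u_{j+1}}^{u_j}\sup_x\|\nabla^2\log p_u(x)\|\,du\le L_0. \tag{C.2}
$$

*Step 2: the gain in one window.* Start at any point at level $u_j$, and let $M_j$ be the derivative of the flow across the $j$th window. We claim that for large $\Lambda$,
$$
\mathbb E\log|M_jv|\ge3\qquad\text{for every unit vector }v. \tag{C.3}
$$
Rescale the window to $[\Lambda^{-1},\Lambda]$. The terms $o(1)$ below refer to $\Lambda\to\infty$ and are uniform in $j$, in $v$ and in the starting point.

By (C.1) and (B.1), $M_j$ is within $o(1)$ of the fundamental matrix of $H_\varphi(u,Y_u)$ over $[\Lambda^{-1},\Lambda/2]$. That matrix depends only on the path modulo $\mathbb Z^2$.

By (C.1) with $m=1$, the drift differs from $\nabla\log\varphi_u$ by at most $C(\Lambda u)^{-1/2}$. Girsanov's theorem bounds the relative entropy of the two path laws by $C\Lambda^{-1}\log\Lambda$. We may therefore use the drift $\nabla\log\varphi_u$, at a cost $o(1)$ in total variation.

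For this drift, formula (1.2) holds with $\varphi_u$ in place of $p_u$. It shows that the position at level $\Lambda/2$ has density $1+o(1)$ on the torus. The process $X+B_u$ of Definition 3.1, read backwards, has the same transition law, and it also has density $1+o(1)$ at that level.

All the matrices involved and their inverses are uniformly bounded. Hence $\mathbb E\log|M_jv|=G_\varphi(v)+o(1)$, which proves (C.3). We now fix $\Lambda$, requiring also $\Lambda>e^{L_0}$. Constants may depend on $\Lambda$ from here on.

*Step 3: the Lyapunov exponent.* For $j\ge1$, the increments of $\log|J_{u_j}v|$ are bounded by $L_0$. By the Markov property and (C.3), their conditional means are at least $3$. The martingale law of large numbers gives
$$
\liminf_{j\to\infty}j^{-1}\log|J_{u_j}v|\ge3\qquad\text{almost surely.}
$$
Since $\log(1/u_j)=(2j-1)\log\Lambda$, this and (C.2) prove (b).

*Step 4: finite perturbations.* Put $\Delta_j=Y'_{u_j}-Y_{u_j}$. The difference $Y'-Y$ solves a linear equation whose matrix is the average of the Hessian over the segment from $Y$ to $Y'$. By (C.2), its length changes by a factor between $e^{-L_0}$ and $e^{L_0}$ within each window. In particular, $|\Delta_1|\ge e^{-L_0}\delta$.

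By (a), the averaged Hessian differs from the Hessian at $Y_u$ by at most $Cu^{-3/2}|Y'_u-Y_u|$. By (B.1), there is therefore a constant $\eta\in(0,1)$ such that
$$
\big|\log|\Delta_{j+1}|-\log|M_j\Delta_j|\big|\le1\qquad\text{if }|\Delta_j|\le\eta\Lambda^{-j},
$$
where $M_j$ is taken along $Y$. Let $\tau$ be the first $j\ge1$ with $|\Delta_j|>\eta\Lambda^{-j}$. Before $\tau$, the increments of $\log|\Delta_j|$ have conditional mean at least $2$.

Put
$$
n=\Big\lceil\frac{L_0+\log(1/\delta)}{1+\log\Lambda}\Big\rceil .
$$
If $\tau>n+1$, then $|\Delta_{n+1}|\le\Lambda^{-n}\le e^n|\Delta_1|$. The sum of the first $n$ centered increments is then at most $-n$. Azuma's inequality gives
$$
\mathbb P(\tau>n+1)\le e^{-n/(8L_0^2)}. \tag{C.4}
$$

*Step 5: the separation persists.* On $\{\tau<\infty\}$ we have $|\Delta_{\tau+k}|\ge\eta e^{-L_0k}\Lambda^{-\tau}$ for every $k$. The noise cancels in $Y'-Y$, and $|s(u,\cdot)|\le Cu^{-1/2}$. Hence
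$$
|(Y'_0-Y_0)-\Delta_{\tau+k}|\le C\Lambda^{-\tau-k}.
$$
Since $\Lambda>e^{L_0}$, a large fixed $k$ gives $|Y_0'-Y_0|\ge c_1\Lambda^{-\tau}$. Outside the event in (C.4), therefore,
$$
|Y_0'-Y_0|\ge c_2\,\delta^{\,1-1/(1+\log\Lambda)} .
$$
Taking $c$ and $\delta_0$ small enough proves (c). ∎

### C.3 Proof of Theorem 2.3

We use the Carbery–Wright inequality [CW]. If $f$ is a nonzero polynomial of degree at most three in independent standard Gaussians, then
$$
\mathbb P(|f|\le t\|f\|_{L^2})\le Ct^{1/3},
$$
with an absolute constant $C$.

Take the law of Theorem 2.2 with $\varepsilon=1$. If $d>2$, take its product with a standard Gaussian. The first two coordinates solve the planar equation, and we consider only those.

*Step 1: unobserved directions.* Fix a small $\theta\in(0,\frac12)$. Parametrize the levels $u\in[1-\theta,1]$ by $t=1-u\in[0,\theta]$. Consider the span of the functions $\sin(\pi kt/\theta)$ with $K<k\le3K$, extended by zero, with inner product $\int\dot e\,\dot f\,dt$. We regard its elements as perturbations of the first coordinate of $W$.

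The $K$ functionals of the method vanish on a subspace of dimension $K$. Let $e_1,\dots,e_K$ be an orthonormal basis of that subspace. Comparison with the sine basis gives
$$
\|e_l\|_{L^2}^2\ge\Big(\frac{\theta}{3\pi K}\Big)^2,\qquad \sum_le_l(t)^2\le\frac\theta K. \tag{C.5}
$$

Write $W=W^\perp+\sum_lG_le_l$, where $G$ is a standard Gaussian vector independent of $W^\perp$. Let $\mathcal H$ be generated by $y_0$, $W^\perp$ and the randomness of the method. The output $\hat y$ is $\mathcal H$-measurable.

Replace $G$ by an independent copy $G'$ to obtain a second solution $y'$. Given $\mathcal H$, the values $y_T$ and $y_T'$ are independent and identically distributed. By Jensen's inequality,
$$
\mathbb P(|y_T-\hat y|\le r)^2\le\mathbb P(|y_T-y_T'|\le2r). \tag{C.6}
$$

*Step 2: expansion in these directions.* On $[0,\theta]$, the drift $\mu(t,\cdot)=s(1-t,\cdot)$ and all its derivatives are bounded, by Theorem 2.2(a) and the heat equation. For a perturbation $e$, let $z^\lambda$ be the solution on this interval that starts from $Y_1$ and is driven by $W^\perp+\lambda e$. Then
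$$
\partial_\lambda z=e+\int_0^\cdot D\mu\,\partial_\lambda z,\qquad
\partial_\lambda^2z=\int_0^\cdot\big(D\mu\,\partial_\lambda^2z+D^2\mu[\partial_\lambda z,\partial_\lambda z]\big).
$$
Differentiating further and using the inequalities of Gronwall and Hölder, we obtain, uniformly in $\lambda$,
$$
\|\partial_\lambda z-e\|_{L^2}\le C\theta\|e\|_{L^2},\qquad \sup_t|\partial_\lambda^mz_t|\le C\|e\|_{L^4}^m\quad(m=2,3,4). \tag{C.7}
$$

Let $\mathsf q(e)$ be the first coordinate of $\partial_\lambda^2z_\theta$ at $\lambda=0$, and put $\omega=\partial_1^3\log p_1(Y_1)$. The equation for $\partial_\lambda^2z$ and (C.7) give
$$
\big|\mathsf q(e)-\omega\|e\|_{L^2}^2\big|\le C\big(\theta+\operatorname{osc}W^\perp\big)\|e\|_{L^2}^2,
$$
where the oscillation is taken over $[0,\theta]$. Since $W^\perp$ is a conditional expectation of $W$, we have $\mathbb E\operatorname{osc}W^\perp\le C\sqrt\theta$.

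The function $\partial_1^3\log p_1$ is real analytic. If it vanished identically, the bounded function $\partial_1\log p_1$ would be constant in $x_1$, and $p_1$ would not be integrable. Hence $\omega\ne0$ almost surely.

Given $\eta>0$, we can therefore choose $\theta$ and $\omega_0>0$, independently of $K$, $T$ and the method, such that the $\mathcal H$-measurable event
$$
E=\big\{|\mathsf q(e_l)|\ge\omega_0\|e_l\|_{L^2}^2\ \text{ for all }l\le K\big\}
$$
has probability at least $1-\eta$.

*Step 3: the size of the perturbation.* Put $e=\sum_lG_le_l$ and expand in $\lambda$ to third order. The first coordinate of $Y_{1-\theta}$ equals $f(G)$ plus a remainder, where $f$ is a polynomial of degree at most three with $\mathcal H$-measurable coefficients. By (C.7) and (C.5), the remainder has expected absolute value at most $C\,\mathbb E\|e\|_{L^4}^4\le CK^{-2}$.

The coefficient of $G_l^2$ in $f$ is $\mathsf q(e_l)/2$. Every other monomial of degree at most three is orthogonal to $G_l^2-1$. Thus, on $E$,
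$$
\operatorname{Var}(f(G)\mid\mathcal H)\ge\frac12\sum_l\mathsf q(e_l)^2\ge c_\eta K^{-3}.
$$
Apply the Carbery–Wright inequality conditionally to $f(G)-f(G')$, and apply Markov's inequality to the two remainders. With $\delta=K^{-3/2}/\log K$, this gives
$$
\mathbb P\big(|Y_{1-\theta}-Y'_{1-\theta}|<\delta\big)\le\eta+o(1),
$$
uniformly in $T$ and in the method.

*Step 4: amplification.* Below level $1-\theta$, the two solutions are driven by the same increments. These increments are independent of the pair $(Y_{1-\theta},Y'_{1-\theta})$. Theorem 2.2(c) therefore gives
$$
\mathbb P\big(|y_T-y_T'|<\delta^{1-c}\big)\le\eta+o(1).
$$
For large $K$ we have $\delta^{1-c}>2K^{-3/2+c}$. The constant $c$ does not depend on $\eta$, and $\eta$ was arbitrary. Inequality (C.6) completes the proof. ∎

## References

[BB] E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.

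[BDDD] J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[BH] P. Baxendale and T. E. Harris. Isotropic stochastic flows. Ann. Probab. 14, 1986.

[CW] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 2001.

[EMY] S. Ellinger, T. Müller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with a drift coefficient of Hölder or Sobolev regularity using a Weierstraß scale. arXiv:2504.20728.

[FGS] F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise. arXiv:1411.1340.

[GO] M. Gentiloni-Silveri and A. Ocello. Beyond log-concavity and score regularity: improved convergence bounds for score-based generative models in $\mathcal W_2$-distance. ICML, 2025.

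[JMY] A. Jentzen, T. Müller-Gronbach and L. Yaroslavtseva. On stochastic differential equations with arbitrary slow convergence rates for strong approximation. arXiv:1506.02828.

[Ko] Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.

[LJ] Y. Le Jan. On isotropic Brownian motions. Z. Wahrsch. Verw. Gebiete 70, 1985.

[MS] D. Mikulincer and Y. Shenfeld. The Brownian transport map. arXiv:2111.11521.

[MY] T. Müller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. arXiv:2010.00915.

[Ow] H. Owhadi. Anomalous slow diffusion from perpetual homogenization. Ann. Probab. 31, 2003.

[PTW] E. Pfarr, R. Timofte and F. Werner. Stochastic sampling for generative diffusion models: from Euler–Maruyama to higher-order schemes. arXiv:2601.18425.

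[Rö] A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. SIAM J. Numer. Anal. 48, 2010.

[XP] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
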